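# Balancing versus Randomization in Contextual Bandits: A Sharp Computational Gap under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandits that assign arms deterministically are often observed to do worse than those that randomize, and balancing has been proposed as a remedy. We ask whether balancing can replace randomization when contexts may depend on the past. For linear rewards with $K$ arms, $d$ features and a known misspecification level $\varepsilon$, we give a deterministic polynomial-time balancing algorithm with regret $\tilde O(\sqrt{KdT}+\varepsilon\sqrt K\,T)$.

For logistic rewards we find a computational obstruction. Let $\kappa=e^B$, where $B$ bounds the logits. Assume that Learning with Errors (LWE) is subexponentially hard, and let $T\le\mathrm{poly}(\kappa)$. On well-specified two-armed problems with suitable dimension and parameter norm $\kappa^{o(1)}$, the best worst-case regret of deterministic polynomial-time algorithms is $\sqrt T+\min\{T,\kappa\}$, up to factors $\kappa^{o(1)}$. Either randomization or unlimited computation removes the second term.

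Under polynomial hardness of LWE, every deterministic polynomial-time algorithm for multiclass classification with bandit feedback errs in every round of some fixed sequence. The sequence is linearly separable with inverse-polynomial margin and can have any prescribed polynomial length.

## 1 Introduction

A contextual bandit observes the features of an individual, assigns one of several treatments, and sees the outcome of that treatment alone. Its assignments therefore determine both its reward and the data from which it learns. Upper confidence bound (UCB) methods make these assignments deterministically (Chu et al. 2011; Abbasi-Yadkori et al. 2011). Thompson sampling and inverse gap weighting randomize them (Agrawal and Goyal 2013; Abe and Long 1999; Foster and Rakhlin 2020).

Dimakopoulou, Zhou, Athey and Imbens (2019) brought balancing methods from causal inference into UCB and Thompson sampling. On 300 classification datasets, balancing improved UCB, but not enough to catch up with the randomized methods. They attributed the remaining gap to the difficulty of estimation under deterministic assignment. This raises a question about all algorithms: *can a sufficiently careful deterministic design do what randomization does?* The question is old in experimental design. Deterministic assignment can give better balance (Kasy 2016), but it is exposed to selection by anyone who can predict it (Blackwell and Hodges 1957).

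Known advantages of randomization in bandits are statistical. They arise with arbitrary confounding terms (Krishnamurthy et al. 2018), with corrupted rewards (Liu et al. 2024), and in the dependence of mistake bounds on the number of labels (Filmus et al. 2024). Deterministic algorithms do well with i.i.d. contexts (Xu and Zeevi 2020) and, given unlimited computation, in realizable apple tasting (Chase and Mehalel 2024).

For logistic rewards, the guarantees of UCB methods contain a constant $\kappa$ that is exponential in the size of the logits. It first multiplied $\sqrt T$ (Filippi et al. 2010) and was later moved to an additive term (Faury et al. 2020, 2022). Exponential lower bounds are known for very large action sets (Dong et al. 2019). With two arms there is no such statistical barrier.

We show that the additive $\kappa$ is the computational price of determinism. Consider two-armed logistic bandits with adaptive contexts and horizon $T\le\mathrm{poly}(\kappa)$, for a suitable sequence of dimensions and parameter norms of size $\kappa^{o(1)}$. Up to factors $\kappa^{o(1)}$, the optimal worst-case regrets are as follows.

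| | Polynomial time | Unlimited time |
|---|---|---|
| Randomized | $\sqrt T$ | $\sqrt T$ |
| Deterministic | $\sqrt T+\min\{T,\kappa\}$ | $\sqrt T$ |

The lower bound in the bottom-left entry is our main result. It assumes subexponential hardness of LWE, and it holds whatever estimator, weights or balancing scheme the algorithm uses. At $T=\kappa$ it separates $T^{1-o(1)}$ from $T^{1/2+o(1)}$. We are not aware of an earlier computational separation between deterministic and randomized assignment in a well-specified bandit model. Polynomial hardness of LWE gives a weaker separation for logistic bandits, and a separation for classification that needs no adaptive contexts.

We also give a deterministic balancing algorithm that attains the bottom-left entry. For linear rewards with known misspecification level, it matches the guarantee of the randomized SquareCB algorithm of Foster and Rakhlin (2020).

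## 2 Problem Formulation & Algorithms

### 2.1 Contextual Bandit Setting

In round $t\le T$ the environment reveals a context, which consists of vectors $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|_2\le1$ for the $K$ arms. The algorithm picks $a_t$ and observes $r_t\in[0,1]$ with conditional mean $\mu_t(a_t)$. Contexts are *adaptive*: they may depend on earlier contexts, arms and rewards. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big).$$
Models with one parameter per arm are included by giving each arm its own block of coordinates.

### 2.2 Linear and Logistic Contextual Bandits

Both models have an unknown parameter $\theta$ with $\|\theta\|_2\le S$, where $S\ge1$.

- In the **linear model**, $|\mu_t(a)-x_{t,a}^\top\theta|\le\varepsilon$. The link is $g(s)=s$.
- In the **logistic model**, rewards are Bernoulli with mean $g(x_{t,a}^\top\theta)$, where $g(s)=1/(1+e^{-s})$. We assume $|x_{t,a}^\top\theta|\le B$ with $1\le B\le S$, and we put $\kappa=e^B$ and $\varepsilon=0$.

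We use two published online forecasters. Both are deterministic and run in polynomial time. On every sequence of $T$ examples, the cumulative loss of each exceeds that of any $\theta$ with $\|\theta\|_2\le S$ by at most a known quantity $\mathrm{Reg}\ge1$.

- For square loss, $\mathrm{Reg}=1+d\ln(1+TS^2)$ (Vovk 2001; Azoury and Warmuth 2001).
- For logistic loss, $\mathrm{Reg}=O(dS\ln(2ST))$ (Jézéquel et al. 2020).

Define the error budget
$$\mathcal E=\begin{cases}2\,\mathrm{Reg}+8\varepsilon^2T+4\ln T&\text{(linear)},\\ 5(1+B)^2(\mathrm{Reg}+2\ln T)&\text{(logistic)}.\end{cases}$$

### 2.3 Deterministic Assignment with Balancing

Algorithm 1 computes the propensity scores that inverse gap weighting would use, but it never samples from them. It maintains a matrix $A$ that is credited with the features of the assigned arm and debited with the features that randomization would have sampled on average. Neglected directions acquire a larger bonus.

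**Algorithm 1: Spectrally Balanced Index (SBI)**

*Input:* $\gamma=\sqrt{KT/\mathcal E}$, and $\alpha=8$ (linear) or $\alpha=40\kappa\mathcal E$ (logistic).

Set $A=I_{d+1}/(2S^2)$. In each round:

1. For each arm, let $\hat s_a$ be the forecaster's score for $x_{t,a}$, clipped to $[0,1]$ (linear) or $[-B,B]$ (logistic).
2. Set $\hat\mu_a=g(\hat s_a)$, $\;z_a=\sqrt{g'(\hat s_a)}\,(x_{t,a},-\hat s_a)$ and $h_a=z_a^\top A^{-1}z_a$.
3. Play $a_t=\arg\max_a(\hat\mu_a+\alpha h_a)$, breaking ties by index. Update the forecaster with $(x_{t,a_t},r_t)$.
4. Set $c_a=\max_b\hat\mu_b-\hat\mu_a$. Set $p_a=1/(K+\gamma c_a)$ for all arms except one maximizer of $\hat\mu$, which receives the remaining probability.
5. Add $4z_{a_t}z_{a_t}^\top$ to $A$.
6. If $\max_ah_a\le2/\alpha$, call the round *regular* and subtract $\sum_ap_az_az_a^\top$ from $A$.

Apart from the forecaster, a round takes $O(Kd^2)$ arithmetic operations. As usual, we ignore rounding in the upper bounds.

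Positive definiteness of $A$ is a one-sided covariate balance condition. Up to regularization, the assigned arms carry at least a quarter of the second moment that randomization would have supplied in the regular rounds. Related matrix potentials appear in sequential design (Atkinson 1982) and spectral sparsification (Batson et al. 2012; Cohen et al. 2016).

## 3 Theoretical Guarantees for SBI

**Assumption 1.** One of the models of Section 2.2 holds, and the algorithm knows $T$, $S$, and $\varepsilon$ or $B$.

**Theorem 1.** *Under Assumption 1 and for adaptive contexts, SBI satisfies*
$$R(T)\le5\sqrt{KT\mathcal E}+2\varepsilon T+\tfrac\alpha2(d+1)\ln(1+16S^4T)+1 .$$
*In particular:*

1. *In the linear model, $R(T)=\tilde O(\sqrt{KdT}+\varepsilon\sqrt K\,T)$.*
2. *In the logistic model, $R(T)=\tilde O(B\sqrt{KSdT}+\kappa B^2Sd^2)$.*

The next two benchmarks are essentially known. The first is SquareCB with a logistic forecaster. The second uses the optimistic posterior of Zhang (2022) in the manner of Neu et al. (2024).

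**Proposition 1.** *In the logistic model with adaptive contexts:*

1. *A randomized polynomial-time algorithm has $R(T)=\tilde O(\sqrt{KSdT})$.*
2. *A deterministic exponential-time algorithm has $R(T)=O(\sqrt{KdT\ln(3ST)})$.*

Both results are proved in Appendix A.

**Remark 1.** With adaptive contexts, the standard guarantee for a deterministic linear bandit is $\tilde O(d\sqrt T+\varepsilon\sqrt d\,T)$ (Abbasi-Yadkori et al. 2011; Lattimore et al. 2020). For constant $K$, Theorem 1 improves both terms by a factor $\sqrt d$. Its first term then matches the lower bound of Chu et al. (2011), which holds for $T\ge d^2$. Their matching upper bound needs contexts fixed in advance.

Dimakopoulou et al. (2019) also state a bound of order $\sqrt{dT}$ for balanced UCB with constant $K$. Their proof sketch uses dimension-free concentration of the regression estimate. Such concentration fails for general adaptive designs (Lattimore 2023), and we do not rely on it.

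We do not claim optimal dependence on $K$. Jin (2026) obtains nearly minimax regret for general $K$, with algorithms that do not run in polynomial time.

## 4 Computational Lower Bounds

**Definition 1.** An algorithm is *predictable* if, before each round, it fixes a map from contexts to arms that the environment may evaluate before choosing the context. It may toss coins to select this map. It is *efficient* if its updates and each evaluation of the map take a number of bit operations polynomial in $K,d,S,T$ and the input length.

Every deterministic algorithm is predictable, because an adaptive environment can recompute its rule from the history. Thompson sampling also becomes predictable if its sampled parameter is published before the context arrives.

Let $q$ be a prime in $[n^3,2n^3]$ and let $s$ be uniform in $\mathbb Z_q^n$. An *LWE sample* is $(v,\langle v,s\rangle+e)\in\mathbb Z_q^{n+1}$. Here $v$ is uniform, and $e$ is a rounded Gaussian of standard deviation $n$, conditioned on $|e|\le n^2$. The conditioning changes the law of $2^n$ samples by $o(1)$ in total variation.

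**Assumption 2 (LWE; Regev 2009).** Circuits of the following size distinguish independent LWE samples with a common secret from uniform samples with advantage only $o(1)$.

- (a) *Polynomial hardness:* size $n^{O(1)}$.
- (b) *Subexponential hardness:* size $2^{O(n^{3/4})}$.

The standard attacks at these parameters take time $2^{\Theta(n)}$.

### 4.1 Two-Armed Logistic Bandits

**Theorem 2.** *Consider the logistic model with $K=2$ and adaptive contexts.*

1. *Under Assumption 2(a), there are $d,S,B\le n^{O(1)}$ with the following property. For every efficient predictable algorithm, every $T\le n^{O(1)}$ and all large $n$, some instance has $R(T)\ge T/(200n)$. Hence no such algorithm guarantees regret $\mathrm{poly}(d,S)\,T^{1-c}$ for a constant $c>0$.*
2. *Under Assumption 2(b), there is a sequence $(d,S,B)$ with $\kappa\to\infty$ and $d,S\le\kappa^{o(1)}$ with the following property. For every predictable algorithm that takes time $\kappa^{O(1)}$ per round and every $T\le\kappa^{O(1)}$, some instance has*
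$$R(T)\ge\kappa^{-o(1)}\min\{T,\kappa\}.$$

**Remark 2.** The table in the introduction follows from part 2, Theorem 1, Proposition 1, the trivial bound $R(T)\le T$, and the classical $\Omega(\sqrt T)$ bound for two arms. In particular, under Assumption 2(b), no efficient deterministic algorithm guarantees regret $\mathrm{poly}(d,S)(\sqrt T+\kappa^{1-c})$ for a constant $c>0$.

Here $\kappa$ is determined by the range of the logits. In our instances $S$ is much larger than $B$, and we claim no lower bound of order $e^S$.

**Remark 3.** The proof uses two populations that an efficient algorithm cannot tell apart. A risky arm is bad for everyone in the first and good for a small part of the second. If the current rule gives the risky arm to a noticeable fraction of the first population, the environment sends one of those individuals. Otherwise the rule also withholds the risky arm from almost all of the second population, and the environment sends one of these. Both cases incur regret and neither reveals useful information.

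The use of one-sided labels comes from reliable learning (Kalai et al. 2012; Kanade and Thaler 2014). The quadratic encoding of LWE in part 1 and in Theorem 3 follows Klivans and Sherstov (2009). The sharp exponent in part 2 needs every logit of the first population to lie within a constant of $-B$. We achieve this by splitting the LWE sample into blocks and applying a Chebyshev polynomial, as in the approximation of AND by Nisan and Szegedy (1994).

### 4.2 Multiclass Classification with Bandit Feedback

Here the context is a single vector with $\|x_t\|_2\le1$, the arms are classes, and the reward is $\mathbf 1\{a_t=\ell_t\}$ for a hidden label $\ell_t$. A sequence is *$S$-separable* if there are vectors with $\sum_a\|\theta_a\|_2^2\le S^2$ and $x_t^\top\theta_{\ell_t}\ge x_t^\top\theta_a+1$ for all $t$ and all $a\neq\ell_t$.

On such sequences the efficient randomized Banditron makes $O(S\sqrt{KT})$ mistakes in expectation. An inefficient deterministic halving algorithm makes $\mathrm{poly}(K,d,\ln S)$ mistakes. Both results are due to Kakade et al. (2008). Beygelzimer et al. (2019) give efficient algorithms whose mistake bounds are finite but superpolynomial.

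**Theorem 3.** *Under Assumption 2(a), there are $K,d,S\le n^{O(1)}$ with the following property. For every efficient deterministic algorithm, every $T\le n^{O(1)}$ and all large $n$, there is a fixed $S$-separable sequence of length $T$ on which the algorithm is wrong in every round.*

Theorems 2 and 3 are proved in Appendix B.

## 5 Closing Remarks

Randomization balances all functions of the context in expectation, without having to identify the relevant ones. A deterministic design has to search for its imbalances. With linear rewards the relevant functions are quadratic, and one matrix tracks them all. With logistic rewards and with classification, the search can be as hard as LWE.

Our lower bounds are conditional and worst-case, and they use contexts tailored to the algorithm. They do not by themselves explain experiments on randomly shuffled datasets. They do show that, under these assumptions, no efficient balancing method can remove the disadvantage of deterministic assignment in general.

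## Appendix A: Proofs of the Upper Bounds

Let $u=(\theta,1)$, so that $u^\top z_a=\sqrt{g'(\hat s_a)}\,(x_{t,a}^\top\theta-\hat s_a)$. Both $\|u\|^2$ and $\|z_a\|^2$ are at most $2S^2$. We add a subscript $t$ when needed, and $A_t$ denotes the matrix at the start of round $t$.

**Lemma 1 (Estimation).** *However the arms are chosen, $\sum_t(u^\top z_{t,a_t})^2\le\mathcal E$ with probability at least $1-1/T$.*

*Proof.* Write $s_t=x_{t,a_t}^\top\theta$, $\hat s_t=\hat s_{t,a_t}$, $\mu_t=\mu_t(a_t)$ and $\Delta_t=\hat s_t-s_t$.

*Linear model.* Clipping does not increase square loss, so
$$\mathrm{Reg}\ge\sum_t\big[\Delta_t^2+2\Delta_t(s_t-\mu_t)-2\Delta_t(r_t-\mu_t)\big].$$
We have $|2\Delta_t(s_t-\mu_t)|\le\Delta_t^2/4+4\varepsilon^2$. By Hoeffding's lemma, $\exp\sum_t[\Delta_t(r_t-\mu_t)-\Delta_t^2/8]$ has mean at most one. So with probability at least $1-1/T$,
$$\sum_t2\Delta_t(r_t-\mu_t)\le\sum_t\Delta_t^2/4+2\ln T .$$
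Rearranging gives $\sum_t\Delta_t^2\le\mathcal E$.

*Logistic model.* Let $P_t$ and $\hat P_t$ be the true law and the unclipped forecast law of $r_t$. Put $H_t^2=\sum_{r\in\{0,1\}}\big(P_t(r)^{1/2}-\hat P_t(r)^{1/2}\big)^2$. The product
$$\prod_t\frac{\big(\hat P_t(r_t)/P_t(r_t)\big)^{1/2}}{1-H_t^2/2}$$
has mean one. Markov's inequality and the forecaster's guarantee give, with probability at least $1-1/T$,
$$\sum_tH_t^2\le\mathrm{Reg}+2\ln T.\tag{1}$$

Let $\vartheta(s)=\arcsin\sqrt{g(s)}$. The distance $H$ between two logits $s,s'$ equals $2\sin(|\vartheta(s)-\vartheta(s')|/2)$, which is at least $0.9|\vartheta(s)-\vartheta(s')|$. Clipping moves the forecast toward $s_t$, so $H_t\ge0.9|\vartheta(\hat s_t)-\vartheta(s_t)|$.

Next, $\vartheta'=\sqrt{g'}/2$, and $|g''|\le g'$ gives $g'(s+v)\ge e^{-|v|}g'(s)$. Since $|\Delta_t|\le2B$,
$$|\vartheta(\hat s_t)-\vartheta(s_t)|\ge\sqrt{g'(\hat s_t)}\,\big(1-e^{-|\Delta_t|/2}\big)\ge\frac{\sqrt{g'(\hat s_t)}\,|\Delta_t|}{2+2B}.$$
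Thus $g'(\hat s_t)\Delta_t^2\le5(1+B)^2H_t^2$, and (1) finishes the proof. ∎

**Lemma 2 (Balance).** *On every run of SBI, all $A_t$ are positive definite. If $N$ is the number of irregular rounds, then*
$$N+\sum_{t\ \mathrm{regular}}\Big(c_{t,a_t}-\sum_ap_{t,a}c_{t,a}\Big)\le\tfrac\alpha2(d+1)\ln(1+16S^4T).$$

*Proof.* Suppose $A_t\succ0$. Put $A'=A_t+4z_{a_t}z_{a_t}^\top$, so that $\det A'=(1+4h_{a_t})\det A_t$. We bound $L_t=\ln\det A_{t+1}-\ln\det A_t$ from below.

In a regular round, every $h_a\le2/\alpha\le1/4$. Let $M=\sum_ap_az_az_a^\top$ and $\bar h=\sum_ap_ah_a$. Since $A'\succeq A_t$, the positive semidefinite matrix $A'^{-1/2}MA'^{-1/2}$ has trace at most $\bar h\le1/4$. Hence $A_{t+1}=A'-M\succ0$, and
$$L_t\ge\ln(1+4h_{a_t})+\ln(1-\bar h)\ge2(h_{a_t}-\bar h).$$
The index of $a_t$ is at least the $p$-average of the indices. Therefore
$$c_{a_t}-\sum_ap_ac_a\le\alpha(h_{a_t}-\bar h)\le\tfrac\alpha2L_t .$$

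In an irregular round, $A_{t+1}=A'\succ0$ and some arm has index above $2$. Since $\hat\mu_{a_t}\le1$, we get $h_{a_t}>1/\alpha$. Then $L_t\ge\ln(1+4/\alpha)\ge2/\alpha$, that is, $1\le\frac\alpha2L_t$.

Finally, $A_{T+1}\preceq(1+16S^4T)A_1$ gives $\sum_tL_t\le(d+1)\ln(1+16S^4T)$. ∎

The next lemma is the usual inequality for inverse gap weighting.

**Lemma 3.** *We have $\sum_ap_ac_a\le K/\gamma$. If $\xi_a\ge0$ and $|\mu_t(a)-\hat\mu_a|\le\xi_a+\varepsilon$ for all $a$, then every arm $b$ satisfies*
$$\max_a\mu_t(a)-\mu_t(b)\le c_b+\frac K\gamma+\frac\gamma4\sum_ap_a\xi_a^2+\xi_b+2\varepsilon .$$

*Proof.* Each $p_ac_a$ is at most $1/\gamma$. Let $a^*$ be optimal. The left side is at most $c_b-c_{a^*}+\xi_{a^*}+\xi_b+2\varepsilon$. Every arm has $p_a\ge1/(K+\gamma c_a)$, so
$$\xi_{a^*}\le\frac\gamma4p_{a^*}\xi_{a^*}^2+\frac1{\gamma p_{a^*}}\le\frac\gamma4p_{a^*}\xi_{a^*}^2+\frac K\gamma+c_{a^*}.\qquad∎$$

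**Proof of Theorem 1.** Work on the event of Lemma 1, whose complement contributes at most $1$ to the regret. Put $\xi_{t,a}=|u^\top z_{t,a}|$. Expanding $u^\top A_tu$, and using $u^\top A_1u\le1$ and $u^\top A_{T+1}u\ge0$, we obtain
$$u^\top A_tu\le5\mathcal E\ \text{ for all }t,\qquad\sum_{t\ \mathrm{regular}}\sum_ap_{t,a}\xi_{t,a}^2\le5\mathcal E.\tag{2}$$

We check the hypothesis of Lemma 3 in regular rounds. In the linear model it holds by definition. In the logistic model, fix an arm and let $w=g'(\hat s_a)\in[1/(4\kappa),1/4]$ and $\Delta=x_{t,a}^\top\theta-\hat s_a$. By Cauchy–Schwarz and (2),
$$w\Delta^2=\xi_a^2\le h_a\,u^\top A_tu\le10\mathcal E/\alpha=1/(4\kappa).$$
So $|\Delta|\le1$, and $|\mu_t(a)-\hat\mu_a|\le w(e^{|\Delta|}-1)\le2w|\Delta|\le\xi_a$.

Apply Lemma 3 with $b=a_t$ in regular rounds, and bound the regret of each irregular round by $1$. By Lemma 2, (2) and $\sum_t\xi_{t,a_t}\le\sqrt{T\mathcal E}$, the total is at most
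$$\frac{2KT}\gamma+\frac{5\gamma\mathcal E}4+\sqrt{T\mathcal E}+2\varepsilon T+\tfrac\alpha2(d+1)\ln(1+16S^4T).$$
Substituting $\gamma$ proves the bound. In part 1 the last term is absorbed, because either $d\le\sqrt{dT}$ or $R(T)\le T\le\sqrt{dT}$. ∎

**Proof of Proposition 1.**

*Part 1.* Draw $a_t$ from $p_t$, and apply Lemma 3 with $\xi_a=|\mu_t(a)-\hat\mu_a|$. Total variation is bounded by $H$, so $\xi_{a_t}\le H_t$. By (1), $\mathbb E\sum_t\xi_{a_t}^2\le V:=\mathrm{Reg}+2\ln T+1$. The regret is therefore at most $2KT/\gamma+\gamma V/4+\sqrt{TV}$. Take $\gamma=\sqrt{KT/V}$.

*Part 2.* A $1/T$-net of the parameter ball gives a class $\mathcal F$ of mean functions with $\ln|\mathcal F|\le d\ln(3ST)$. Some $f^*\in\mathcal F$ is uniformly within $1/T$ of the truth. For $\lambda>0$, weight $f$ by
$$W_t(f)=\exp\sum_{\tau<t}\Big[\lambda\max_af(x_{\tau,a})-\big(f(x_{\tau,a_\tau})-r_\tau\big)^2\Big].$$
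Let $\mathbb E_f$ denote the normalized weighted average, and let $m_a$ and $v_a$ be the mean and variance of $f(x_{t,a})$ under it. Play $a_t=\arg\max_a\,(m_a+v_a/(4\lambda))$.

Let $\pi_a$ be the weighted probability that $a$ is the first maximizer of $f$. By Cauchy–Schwarz and $\sqrt{\pi v}\le\pi v/(4\lambda)+\lambda$,
$$\mathbb E_f\max_af(x_{t,a})\le\sum_a\big(\pi_am_a+\sqrt{\pi_av_a}\big)\le m_{a_t}+\frac{v_{a_t}}{4\lambda}+K\lambda.\tag{3}$$

Put $\Phi_t=\ln\sum_fW_t(f)/W_t(f^*)\ge0$. Let $\delta_f=(f-f^*)(x_{t,a_t})$ and $G_f=\max_af(x_{t,a})-\max_af^*(x_{t,a})$. Write $\mathbb E_t$ for expectation over $r_t$. Then
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le\frac2T+\ln\mathbb E_fe^{\lambda G_f-\delta_f^2/2}\le\frac2T+\lambda\mathbb E_fG_f+\frac{\lambda^2}4-\frac{\mathbb E_f\delta_f^2}4 .$$
The first step uses Jensen's inequality and Hoeffding's lemma. The second uses Cauchy–Schwarz, Hoeffding's lemma, and $e^{-y}\le1-y/2$ on $[0,1]$.

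With $b=\mathbb E_f\delta_f$, we have $\mathbb E_f\delta_f^2=v_{a_t}+b^2$ and $\lambda b-b^2/4\le\lambda^2$. By (3), the last display is at most
$$\frac2T-\lambda\Big(\max_af^*(x_{t,a})-f^*(x_{t,a_t})\Big)+(K+2)\lambda^2 .$$
Summing gives $R(T)\le(\ln|\mathcal F|+2)/\lambda+(K+2)\lambda T+2$. Optimize over $\lambda$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Encoding

Let $\mathcal U$ be the uniform law on $\mathbb Z_q^{n+1}$ and let $\mathcal L_s$ be the law of an LWE sample. Let $\mathcal L_s^+$ be obtained from $\mathcal L_s$ by adding $\lfloor q/2\rfloor$ to the last coordinate. This shift preserves $\mathcal U$.

Split the $n+1$ coordinates into $k$ blocks of size at most $\lceil(n+1)/k\rceil$. Write $y_i$ and $s_i'$ for the $i$th blocks of $y$ and of $s'=(-s,1)$. Define
$$Z(y)=\sum_{i=1}^k\frac{\langle y_i,s_i'\rangle\bmod q}q\in[0,k).$$
Modulo $1$, this equals $\langle y,s'\rangle/q$. For large $n$ and every $s$, the following hold.

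- **(Z1)** Under $\mathcal L_s$, $Z$ is within $0.1$ of an integer.
- **(Z2)** Under $\mathcal L_s^+$, $Z$ is at distance at least $0.4$ from every integer. In particular $Z\ge0.4$.
- **(Z3)** Under $\mathcal U$, $Z$ is within $0.1$ of an integer with probability at least $1/6$, and $Z=0$ with probability at least $q^{-k}$.

For (Z3), note that $\langle y,s'\rangle$ is uniform. The $k$ block products are independent, and each is uniform or identically zero.

Let $\phi(y)$ consist of a constant $1$ followed by the one-hot encodings of the $k$ blocks, all divided by $\sqrt{k+1}$. It is a unit vector that does not depend on $s$, and its dimension is $d_0\le1+kq^{\lceil(n+1)/k\rceil}$. Put $\Lambda=\sqrt{(k+1)d_0}$.

If $|b_0|,|b_1|\le C$, then $b_0+b_1Z(y)$ is a linear function of $\phi(y)$ with coefficient norm at most $C\Lambda$. Taking tensor products gives:

- **(Z4)** A product of $D$ such factors is a linear function of the unit vector $\phi(y)^{\otimes D}\in\mathbb R^{d_0^D}$, with coefficient norm at most $(C\Lambda)^D$.

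We always take $D$ even, so the features are rational.

### B.2 Screening

In the two-armed instances, the context indexed by $y$ gives the *safe* arm the feature vector $0$, so its mean is $1/2$. The *risky* arm has feature vector $\phi(y)^{\otimes D}$ and mean $\mu_s(y)$.

**Lemma 4.** *Suppose that for every secret $s$:*

1. *$\mu_s\le\eta$ on the support of $\mathcal L_s^+$;*
2. *$\mathcal U(\mu_s\ge0.7)\ge\rho$.*

*Let $1\le T_0\le T$ satisfy $\eta T_0\le0.1$ and $\ln T_0=o(n)$. Fix a predictable algorithm with time $\tau$ per round. Suppose circuits of size $\mathrm{poly}(n,d,\tau,T_0,1/\rho)$ have advantage $o(1)$ against LWE. Then, for large $n$, some secret and some context process give $R(T)\ge\rho T_0/30$.*

*Proof.* Draw $s$ uniformly and let $m=\lceil n/\rho\rceil$. In each of the first $T_0$ rounds, the environment draws a first batch of $m$ samples from $\mathcal L_s^+$ and a second batch of $m$ samples from $\mathcal U$. Call a sample a *hit* if the current rule assigns it to the risky arm. The environment acts as follows.

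- **Case I.** If the first batch contains a hit, it presents the first such hit.
- **Case II.** Otherwise, if the second batch contains at most $\rho m/2$ hits, it presents a uniformly chosen non-hit from the second batch.
- Otherwise it *aborts*.

After an abort, and after round $T_0$, it presents arbitrary contexts of the model.

*Aborts are unlikely.* Consider a simulated game in which the risky arm always pays $0$ and the safe arm pays a fair coin. Given the samples for the first batches, this game can be run without knowing $s$, by a circuit of the stated size.

Suppose those samples are uniform. Given the current rule, the $2m$ samples of a round are then exchangeable. If they contain $j$ hits, all the hits fall in the second batch with probability at most $2^{-j}$. An abort needs this to happen with $j>\rho m/2\ge n/2$. So the simulated game aborts with probability at most $T_02^{-n/2}=o(1)$. By indistinguishability, it also aborts with probability $o(1)$ when the first batches come from $\mathcal L_s^+$.

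Before an abort, the risky arm is played only in Case I, where its mean is at most $\eta$. The real and simulated games can therefore be coupled to agree until an abort, except with probability $\eta T_0\le0.1$. Hence the real game has no abort with probability at least $0.9-o(1)$.

*Each round incurs regret.* Call a sample *good* if $\mu_s\ge0.7$. By a Chernoff bound, the second batch of a given round contains at least $3\rho m/4$ good samples, except with probability $e^{-n/32}$. Let $\Omega_t$ be the event that this holds in round $t$ and that no abort occurs in rounds $1,\dots,t$. Then $\Pr(\Omega_t)\ge0.9-o(1)$, and $\Omega_t$ is determined before the random choice in Case II.

On $\Omega_t$, Case I has regret at least $1/2-\eta\ge0.4$. In Case II, at least $\rho m/4$ non-hits are good. The presented context is then good with probability at least $\rho/4$, and the algorithm plays the safe arm and loses at least $0.2$.

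So each of the first $T_0$ rounds has expected regret at least $(0.9-o(1))\rho/20\ge\rho/30$. Later rounds have nonnegative regret. Averaging over $s$ gives one secret that attains the bound. ∎

### B.3 Proof of Theorem 2

**Part 1.** Take $k=n+1$ and $D=2$, so that $d=d_0^2\le n^{O(1)}$. For $j\in\{0,\dots,k\}$, let
$$Q_j(y)=1-16(Z(y)-j)^2=\big(1-4(Z(y)-j)\big)\big(1+4(Z(y)-j)\big).$$
By (Z4), $Q_j$ is linear in $\phi^{\otimes2}$ with coefficient norm at most $(4k+1)^2\Lambda^2$. Moreover,
$$Q_j\ge0.84\ \text{ if }|Z-j|\le0.1,\qquad Q_j\le-1\ \text{ if }|Z-j|\ge0.4.\tag{4}$$

By (Z3), for each $s$ there is a $j$ with $\mathcal U(|Z-j|\le0.1)\ge\rho:=1/(6(n+2))$. Give the risky arm the logit $nQ_j$, and set $S=B=n(4k+1)^2\Lambda^2\le n^{O(1)}$.

By (Z2) and (4), Lemma 4 applies with $\eta=e^{-n}$ and $T_0=T$. The circuits involved have polynomial size. It gives $R(T)\ge T/(180(n+2))\ge T/(200n)$ for large $n$. Taking $T$ to be a sufficiently large power of $n$ rules out any bound $\mathrm{poly}(d,S)\,T^{1-c}$.

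**Part 2.** Take
$$k=\lceil n^{2/3}\rceil,\qquad B=\lceil n^{3/4}\rceil,\qquad D=2\Big\lceil\tfrac12\sqrt k\,\log_2(2B)\Big\rceil .$$
Let $C_D$ be the Chebyshev polynomial of degree $D$, and define
$$\omega(z)=1+\frac{2/3-2z}{k-1/3},\qquad Q(z)=\frac{C_D(\omega(z))}{C_D(\omega(0))}.$$
The map $\omega$ sends $[1/3,k]$ onto $[-1,1]$. Since $C_D(1+v)\ge\frac12(1+\sqrt{2v})^D$ for $v\ge0$,
$$C_D(\omega(0))\ge\tfrac12\big(1+k^{-1/2}\big)^D\ge\tfrac12\,2^{D/\sqrt k}\ge B.$$
Thus $Q(0)=1$ and $|Q|\le1/B$ on $[1/3,k]$. Also $0<Q\le1$ on $[0,1/3]$, because $C_D$ is positive and increasing on $[1,\infty)$.

Give the risky arm the logit
$$1-B+B\,Q(Z(y)).$$
It lies in $[-B,1]$ for every $y$. By (Z2), it is at most $2-B$ on the support of $\mathcal L_s^+$. It equals $1$ when $Z=0$, and $g(1)>0.7$. By (Z3), the two conditions of Lemma 4 therefore hold with
$$\eta=e^2/\kappa,\qquad\rho=q^{-k}.$$

We next check that this is a logistic model of the claimed size. The roots $\zeta_1,\dots,\zeta_D$ of $Q$ lie in $[1/3,k]$, and $Q(z)=\prod_i(1-z/\zeta_i)$. Apply (Z4) with $C=3$ to $Q(Z)$ and to the constant $1$. The logit is then exactly linear in $\phi^{\otimes D}$, with
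$$d=d_0^D,\qquad\|\theta\|_2\le S:=2B(3\Lambda)^D .$$
Both $D$ and $\ln d_0$ are $O(n^{1/3}\ln n)$. Therefore
$$\ln d,\ \ln S,\ \ln(1/\rho)=O(n^{2/3}\ln^2n)=o(B),$$
so $d$, $S$ and $1/\rho$ are all $\kappa^{o(1)}$.

Take $T_0=\min\{T,\lfloor\kappa/100\rfloor\}$. Then $\eta T_0\le0.1$ and $\ln T_0=o(n)$. The circuits in Lemma 4 have size $\kappa^{O(1)}=2^{O(n^{3/4})}$, so Assumption 2(b) applies. We conclude that
$$R(T)\ge\rho T_0/30\ge\kappa^{-o(1)}\min\{T,\kappa\}.\qquad∎$$

### B.4 Proof of Theorem 3

Take $k=n+1$, contexts $\phi(y)^{\otimes2}$, and the $K=k+2$ classes $\star,0,1,\dots,k$. Give class $\star$ the score $0$ and class $j$ the score $2Q_j$. Label each sample of $\mathcal L_s^+$ by $\star$, and each sample of $\mathcal L_s$ by the integer nearest to $Z$.

By (Z1), (Z2) and (4), the correct class beats every other class by at least $1$. By (Z4), every sequence of such examples is $S$-separable with $S=2\sqrt{k+1}\,(4k+1)^2\Lambda^2\le n^{O(1)}$.

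Draw $s$ uniformly. In each round, draw $n$ samples from $\mathcal L_s^+$ and $n$ samples from $\mathcal L_s$, and act as follows.

- If the current rule assigns some sample of the first batch to a class other than $\star$, present that sample.
- Otherwise, if it assigns some sample of the second batch to $\star$, present that sample.
- Otherwise abort.

Until an abort, every prediction is wrong and every reward is $0$. A polynomial-size circuit can therefore run the game from LWE samples alone, shifting half of them.

Suppose the circuit is given uniform samples, so that both batches are uniform. If the current rule predicts $\star$ with probability $\pi$ under $\mathcal U$, the round aborts with probability $\pi^n(1-\pi)^n\le4^{-n}$. By Assumption 2(a), the game with LWE samples aborts with probability at most $T4^{-n}+o(1)<1$.

Fix one outcome with no abort, and record its contexts and labels. The algorithm is deterministic, so on this fixed sequence it repeats the same $T$ wrong predictions. ∎
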